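# Lower bounds for projection onto matrix intervals, with application to the constrained geometric mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe methods on a positive definite interval $L\preceq X\preceq U$ rest on the belief that projecting onto this set is expensive. We prove this for algorithms that operate on whole $d\times d$ matrices through sums, products, adjoints, inverses and the matrix functions $\exp$, $\log$ and $|\cdot|$. The algorithm sees all the data, its scalars may depend on the data arbitrarily, and no complexity-theoretic hypothesis is used.

Linear optimization over the interval takes a constant number of such steps. In contrast, for all $k$ and $p$ there is an instance on which any $k$ steps with dynamic range $2^p$ leave a projection error of $\Omega((k\log 2kp)^{-5})$ times the diameter. This holds for the Euclidean and the Riemannian projection, and hence for the interval-constrained geometric mean.

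The method also gives two sharp rates in the same model. Projection under five Loewner bounds has optimal rate $1/k$, up to a logarithm. Three-term linear matrix equations with Hessian condition number $\kappa$ take $\Theta(\sqrt\kappa\log(1/\varepsilon))$ arithmetic matrix operations. Our hard instances have dimension exponential in the number of steps, so all of these results concern dimension-free rates.

## 1 Introduction

This paper is about the cost of solving

$$\min_{L\preceq X\preceq U}\ \phi(X),\qquad \phi(X)=\tfrac12\|X-A\|_F^2\quad\text{or}\quad \phi(X)=\tfrac12\delta_R^2(X,A), \tag{1.1}$$

where $L,U,A$ are Hermitian positive definite (HPD) and $\delta_R$ is the affine-invariant distance. The second objective is the simplest case of the geometric mean objective $\frac12\sum_iw_i\delta_R^2(X,A_i)$.

Weber and Sra [21] developed Frank-Wolfe methods for geodesically convex (g-convex) problems on such intervals. They observed that no easy projection is available, whereas a linear function can be optimized with one eigendecomposition. They obtained a sublinear rate in general, and a linear rate for strongly g-convex objectives with an interior optimum. The expense of the projection continues to motivate work on these methods [15].

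To our knowledge, this premise has not been proved. A Newton-type or doubling iteration might solve (1.1) to high accuracy with a few matrix operations, as happens for the matrix square root and for Riccati equations. Oracle lower bounds cannot exclude this, because nothing in (1.1) is hidden from the algorithm. We therefore count matrix operations directly.

**Summary of results.** The model is given in Definition 2.1. A program with $k$ arithmetic steps has *cost* $\ell=k$, with no restriction on magnitudes. If it also uses matrix functions and has dynamic range $2^p$, its cost is $\ell=k\log_2(2kp)$. Each lower bound below holds on a single instance of dimension $2^{O(\ell)}$, for all programs of cost at most $\ell$.

- Both projections in (1.1) have error $\Omega(\ell^{-5})$ relative to the diameter (Theorem 4.1). The data have spectra in $[\frac12,2]$, and $U-L$ has condition number $O(\ell^6)$. Frank-Wolfe attains error $O(k^{-1/2})$ on the same class. The optimal dimension-free rate is therefore polynomial, although we do not determine its exponent.
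- Projection onto $\{X: X\preceq U_1,\dots,X\preceq U_5\}$ has relative error $\Omega(1/\ell)$, and accelerated dual gradient attains $O(1/k)$ (Theorem 4.4).
- For equations $\sum_{s=1}^3a_sKb_s=E$, the rates of Chebyshev iteration and of accelerated gradient descent are optimal (Theorem 3.5). In particular, no preconditioner built from arithmetic matrix steps improves their worst-case order.

Theorem 4.5 extends the two projection bounds, in larger dimension, to steps such as arbitrary Lipschitz matrix functions and Cholesky factorizations of well-conditioned matrices.

**Related work.** Combettes and Pokutta [4] compare the best known algorithms for projection and linear minimization on several sets. Woodstock [22] shows that approximate linear minimization is never slower than projection. Neither paper proves a strict separation. Lower bounds for Frank-Wolfe methods, as in [9], apply only when the set is accessed through its linear oracle.

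The bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ is classical for black-box quadratics [10]. Dereziński, Epperly and Meyer [5] and Shamir [16] prove it for randomized matrix-vector algorithms. In those works the operator is hidden, whereas here its coefficients are given and may be multiplied and inverted. This matters: the two-term equation $K-aKb=E$ with $\|a\|\|b\|<1$ is solved with quadratic convergence by repeated squaring [17]. See [13] for current solvers with more terms.

Several ingredients are borrowed. Rank arguments for noncommutative formulas go back to Nisan [12], and the low-rank response of matrix functions to low-rank updates is exploited in [2]. The realignment map appears in [18]. Encoding a circuit in a linear system with a clock is due to Harrow, Hassidim and Lloyd [8]. Our block encodings follow the spirit of reductions between wild matrix problems [6].

## 2 Background

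We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_s$ for the Schatten norms, $\|\cdot\|_F=\|\cdot\|_2$, and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a real matrix $M$, put
$$\operatorname{Sym}(M)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.$$

The Riemannian distance is $\delta_R(X,A)=\|\log(X^{-1/2}AX^{-1/2})\|_F$, and $\operatorname{Exp}_X^{-1}(Z)=X^{1/2}\log(X^{-1/2}ZX^{-1/2})X^{1/2}$. The function $\phi=\frac12\delta_R^2(\cdot,A)$ is $1$-strongly g-convex, with Euclidean gradient

$$\nabla\phi(X)=-X^{-1/2}\log(X^{-1/2}AX^{-1/2})X^{-1/2}; \tag{2.1}$$

see [3, Ch. 6]. The interval $[L,U]$ is both convex and g-convex. Its Frobenius diameter is $\|U-L\|_F$.

All projections in this paper are unique, so they inherit the symmetries of their data. In particular, real data have a real solution, and the solution for a direct sum of instances is the direct sum of the solutions.

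### 2.1 Matrix programs

**Definition 2.1.** A *matrix program* of length $k$ on given $d\times d$ inputs is a sequence of $k$ matrices, the last of which is the output. Each is obtained from $I$, the inputs and earlier members by one of the following steps:

- *arithmetic:* $\lambda X+\lambda'X'$ with $\lambda,\lambda'\in\mathbb C$, or $XX'$, $X^*$, $X^{-1}$;
- *spectral:* $\exp X$ or $|X|$ for Hermitian $X$, or $\log X$ for $X\succ0$.

The program has *range* $p\ge1$ if all its scalars and matrices, including the inputs, have norm at most $2^p$, all arguments of $\log$ are $\succeq2^{-p}I$, and all arguments of $\exp$ have norm at most $p$. Its *cost* is $k$ if every step is arithmetic, and $k\log_2(2kp)$ otherwise.

Real powers, matrix signs, positive parts, geodesics and the gradient (2.1) each take $O(1)$ steps. The program may be chosen after the instance is known. It therefore covers any run of an algorithm that branches, draws random scalars, performs line searches, or computes coefficients from traces and eigenvalues. It cannot assemble a new matrix entry by entry.

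### 2.2 The linear oracle and Frank-Wolfe

Let $D=U-L\succ0$, let $S$ be Hermitian, and put $G=D^{1/2}SD^{1/2}$. The maximum of $\operatorname{tr}SZ$ over $[L,U]$ equals $\frac12\operatorname{tr}S(L+U)+\frac12\operatorname{tr}|G|$. For every $\xi>0$, the feasible point

$$Z=\tfrac12(L+U)+\tfrac12D^{1/2}G(|G|+\xi I)^{-1}D^{1/2} \tag{2.2}$$

attains this value up to $\xi d/2$. This is a smoothed form of the Euclidean oracle of [21]. It takes $O(1)$ steps, and the accuracy affects only the range, logarithmically. We make no use of the log-linear oracle of [21].

> **Algorithm 1** Euclidean Frank-Wolfe for (1.1)
>
> Set $X_0=L$. For $j=0,1,\dots$:
> 1. Compute $Z_j\in\operatorname{argmin}_{L\preceq Z\preceq U}\langle\nabla\phi(X_j),Z\rangle$.
> 2. Set $X_{j+1}=X_j+s_j(Z_j-X_j)$, where $s_j=4/(j+4)$.

**Proposition 2.2.** Let $L,U,A$ have spectra in $[\frac12,2]$, with $\|A-L\|_F=O(\|U-L\|_F)$. For either objective in (1.1), Algorithm 1 satisfies $\|X_j-X^\star\|_F=O(\|U-L\|_F/\sqrt j)$.

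*Proof.* We first show that $X+\frac12\operatorname{Exp}_X^{-1}(Z)$ is feasible whenever $X$ and $Z$ are. After a congruence, $X=I$ and $\frac14I\preceq L\preceq I\preceq U$. The claim then follows from
$$2(L-I)\preceq\log L\preceq\log Z\preceq U-I.$$

Put $h_j=\phi(X_j)-\phi(X^\star)$. Taking $Z=X^\star$ and using g-convexity gives $\langle\nabla\phi(X_j),Z_j-X_j\rangle\le-h_j/2$. For the Euclidean objective, the same inequality follows from convexity.

On this class $\nabla\phi$ is $O(1)$-Lipschitz in Frobenius norm, and $h_0=O(\|D\|_F^2)$. Thus $h_{j+1}\le(1-s_j/2)h_j+Cs_j^2\|D\|_F^2$, and induction gives $h_j=O(\|D\|_F^2/j)$. Finally, strong convexity gives $h_j\ge\frac18\|X_j-X^\star\|_F^2$ in both geometries. ∎

An oracle error of $s_j\|D\|_F^2$ leaves the recursion unchanged, so (2.2) suffices.

## 3 Lower bounds for matrix programs

A short program turns a low-rank change of its input into an approximately low-rank change of its output. We construct a linear map that does not behave this way, but that can be read off from the solution of a moderately conditioned equation.

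### 3.1 Programs and formulas

A *formula* is a tree whose leaves are inputs, adjoints of inputs, or scalar matrices, and whose inner nodes are sums, products or inverses. Its *size* is the number of nodes. On a direct sum of inputs, a formula is evaluated block by block.

**Lemma 3.1.** The output of an arithmetic program of length $k$ is the value of a formula of size $O(2^k)$. For $0<\zeta<1$, the output of any program of length $k$ and range $p$ is within Frobenius distance $\zeta$ of the value of a formula of size $\big(2kp+\log(d/\zeta)\big)^{Ck}$.

*Proof.* Adjoints can be moved to the leaves. An arithmetic step therefore takes the maximal size from $r$ to at most $2r+5$, which proves the first claim.

Let $h\ge p$. The functions $e^x$ on $[-p-1,p+1]$, $|x|$ on $[-2^{p+1},2^{p+1}]$, and $\log x$ on $[2^{-p-1},2^{p+1}]$ have rational approximations of degree $O(h^2)$ with uniform error $2^{-h}$. For $e^x$, use the Taylor polynomial. For $|x|$, rescale Newman's approximation, which has error at most $3e^{-\sqrt m}$ in degree $m\ge5$ on $[-1,1]$ [11]. For the logarithm, truncate
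$$\log x=\int_0^\infty\Big(\frac1{1+t}-\frac1{x+t}\Big)\,dt$$
to $O(h)$ dyadic intervals, and use Gauss quadrature with $O(h)$ nodes on each. The poles lie on the negative axis, so the quadrature converges geometrically at a uniform rate.

Replace each spectral step by its approximation, applied to the Hermitian part of the argument. Each step now multiplies the formula size by $O(h^2)$.

A Lipschitz scalar function has the same Lipschitz constant on Hermitian matrices in Frobenius norm. Hence, as long as all Frobenius errors are at most $\epsilon\le2^{-p-1}$, the next step is defined and has error at most $2^{Cp}\epsilon+\sqrt d\,2^{-h}$. It suffices to take $h=C(kp+\log(d/\zeta))$. ∎

**Lemma 3.2.** Suppose a formula of size $r$ is defined on two tuples of inputs whose corresponding members differ by rank at most $2$. Then its two values differ by rank at most $2r$.

*Proof.* Induct on the tree, using $XY-X'Y'=(X-X')Y+X'(Y-Y')$ and $X^{-1}-X'^{-1}=X^{-1}(X'-X)X'^{-1}$. ∎

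### 3.2 Realignment

Let $q=2^n$. Index the rows and columns of $q^2\times q^2$ matrices by pairs of $n$-bit strings, and define
$$\mathcal R(E)_{(u,x),(v,y)}=E_{(u,v),(x,y)}.$$
Thus row $(u,v)$ of $E$ becomes the $q\times q$ block $(u,v)$ of $\mathcal R(E)$.

Let $\Omega$ be the set of $q^2\times q^2$ matrices with entries $\pm c_0/q$, with the uniform distribution. By [19, Theorem 4.4.5], we can fix an absolute constant $c_0\in(0,1)$ such that $\|E\|\le\frac12$ with probability at least $1-2e^{-q^2}$. Call $E,E'\in\Omega$ *neighbors* if they differ by the sign of one row.

**Lemma 3.3.** Let $\Gamma\subseteq\Omega$ have probability at least $1-\gamma$, and let $F:\Gamma\to\mathbb C^{q^2\times q^2}$. Suppose that one of the following holds for all neighbors $E,E'\in\Gamma$:

(i) $\operatorname{rank}(F(E)-F(E'))\le\gamma^2q/2$;

(ii) $\|F(E)-F(E')\|_{4/3}\le\gamma c_0(q/2)^{1/4}$.

Then $\mathbb E\big[1_\Gamma\|F(E)-\mathcal R(E)\|_F^2\big]\ge(1-3\gamma)c_0^2q^2$.

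*Proof.* Fix $(u,v)$, and let $E'$ be $E$ with row $(u,v)$ negated. Let $B$ be block $(u,v)$ of $\mathcal R(E)$. The same block of $\mathcal R(E')$ is $-B$. The entries of $B$ are independent, so
$$\|B\|_F^2=c_0^2,\qquad \mathbb E\|B\|_4^4=(c_0/q)^4(2q^3-q^2)\le2c_0^4/q .$$

The event $\Gamma'=\{E\in\Gamma,\ E'\in\Gamma\}$ has probability at least $1-2\gamma$ and is invariant under $E\mapsto E'$. On this event, put $H=\frac12(F(E)-F(E'))_{uv}$. The parallelogram law gives
$$\mathbb E\big[1_\Gamma\|F(E)_{uv}-B\|_F^2\big]\ge\mathbb E\big[1_{\Gamma'}\|H-B\|_F^2\big].$$

Under (i), the Eckart–Young theorem and Cauchy–Schwarz give $\|H-B\|_F^2\ge c_0^2-\gamma\sqrt{q/2}\,\|B\|_4^2$. Under (ii), Hölder's inequality gives $\|H-B\|_F^2\ge c_0^2-\gamma c_0(q/2)^{1/4}\|B\|_4$. In both cases the subtracted term has expectation at most $\gamma c_0^2$. Each of the $q^2$ blocks therefore contributes at least $(1-3\gamma)c_0^2$. ∎

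Next we factor $\mathcal R$ into $3n$ maps of the form

$$g(K)=\Pi K+(I-\Pi)KO, \tag{3.1}$$

where $\Pi$ is a real orthogonal projection and $O$ is an orthogonal matrix. Every such map is a Frobenius isometry.

Fix one row bit $v$ and one column bit $x$. The permutation of entries $(v,x)\mapsto(v,x\oplus v)$ has the form (3.1): $\Pi$ selects the rows with $v=0$, and $O$ flips $x$. So does $(v,x)\mapsto(v\oplus x,x)$: take $\Pi=(I+V)/2$, where $V$ flips $v$, and $O=\operatorname{diag}((-1)^x)$. Three such maps exchange the two bits, and $n$ exchanges give $\mathcal R$.

Call these maps $g_0,\dots,g_{3n-1}$, and let $g_t$ be the identity for $3n\le t<6n$. Put $E_0=E$ and $E_{t+1}=g_t(E_t)$. Each $E_t$ is uniform on $\Omega$. Hence
$$\Omega_0=\{E:\ \|E_t\|\le\tfrac12\text{ for all }t\}$$
has probability tending to $1$. Finally, set $N=6nq^2$ and define the $N\times N$ matrix
$$R_E=\operatorname{diag}(\underbrace{0,\dots,0}_{3n},\underbrace{\mathcal R(E),\dots,\mathcal R(E)}_{3n}),\qquad \|R_E\|_F^2=c_0^2N/2 .$$

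### 3.3 One instance for all programs

Our main tool says that a problem is hard as soon as its solution correlates with $R_E$.

**Theorem 3.4 (Transfer).** Fix $\mu\in(0,1)$ and let $n$ be large in terms of $\mu$. Suppose each $E\in\Omega_0$ determines a tuple of at most seven $d_0\times d_0$ inputs and a target $X_E$. Let $\mathcal O(X)=PXQ+Z_0$ be a fixed map with $\|P\|\|Q\|\le\Lambda$, where $d_0,\Lambda\le2^{20n}$. Assume that

(a) for neighbors in $\Omega_0$, corresponding inputs differ by rank at most $2$;

(b) $\|\mathcal O(X_E)-R_E\|_F\le(1-\mu)\|R_E\|_F$ for all $E\in\Omega_0$.

Then there is a direct sum of $J\le2^{Cn}$ of these instances on which every program of cost at most $cn$ has Frobenius error at least $c\sqrt{JN}/\Lambda$. Here $c$ and $C$ depend only on $\mu$.

*Proof.* Put $\gamma=\mu/6$, $\theta=\mu\|R_E\|_F/(2\Lambda)$ and $r=\lfloor2^{n/2}\rfloor$. Say that a formula *succeeds* at $E\in\Omega_0$ if it is defined there and its value is at distance less than $\theta$ from $X_E$.

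*Step 1: each small formula fails often.* Let $F$ be a formula of size at most $r$, with success set $\Gamma$. On $\Gamma$, assumption (b) gives
$$\|\mathcal O(F)-R_E\|_F^2\le(1-\mu/2)^2\|R_E\|_F^2 .$$
By Lemma 3.2, the values of $\mathcal O(F)$ at neighbors in $\Gamma$ differ by rank at most $2r\le\gamma^2q/2$.

Suppose $\Pr(\Gamma)\ge1-\gamma$. Applying Lemma 3.3 to each of the last $3n$ diagonal blocks gives
$$\mathbb E\big[1_\Gamma\|\mathcal O(F)-R_E\|_F^2\big]\ge(1-\mu/2)\|R_E\|_F^2,$$
a contradiction. For large $n$, the formula therefore fails on at least a fraction $\gamma/2$ of $\Omega_0$.

*Step 2: there are few success sets.* Up to their scalars, there are at most $C^r$ formulas of size at most $r$. Fix one, and regard its scalars as $2r$ real variables.

At a given $E$, the value of each node is a matrix of polynomials divided by a scalar polynomial. Degrees add at sums and products, and are multiplied by at most $d_0$ at inverses. Clear the denominator in the error inequality, and multiply by the squared moduli of the determinants at the inverse nodes. Success at $E$ then becomes one strict real polynomial inequality, of degree at most $(2d_0)^{Cr}$.

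By Warren's theorem [20], $m$ strict inequalities of degree at most $h$ in $\nu$ real variables have at most $(Chm)^\nu$ patterns of truth values. Here $m\le2^{q^4}$. So there are at most $\exp(2^{Cn})$ success sets in total.

*Step 3: sampling.* Draw $J$ independent uniform elements of $\Omega_0$. For a fixed success set, Chernoff's bound shows that fewer than $\gamma J/4$ samples fail with probability at most $e^{-\gamma J/16}$. By a union bound, some list of length $J\le2^{Cn}$ contains at least $\gamma J/4$ failures for every formula of size at most $r$. On the corresponding direct sum, each such formula is undefined or has error at least $\theta\sqrt{\gamma J/4}$.

*Step 4: programs.* Apply Lemma 3.1 with $\zeta=\frac12\min\{1,\theta\sqrt{\gamma J/4}\}$. Then $\log(d/\zeta)=O(n)$.

A program of cost at most $cn$ with a spectral step has $k\log_2(2k)\le cn$. Considering $k\le\sqrt n$ and $k>\sqrt n$ separately, we get $k\log_2(Cn)\le3cn$ for large $n$. For small enough $c$, every program of cost at most $cn$ is therefore within $\zeta$ of a formula of size at most $r$. Its error is at least $\frac12\theta\sqrt{\gamma J/4}$. ∎

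### 3.4 Linear matrix equations

Let $\Pi$ and $O$ now be the direct sums of the matrices defining $g_0,\dots,g_{6n-1}$ in (3.1). Let $\Sigma$ move block $t$ to block $t+1$ and annihilate the last block. For $0<\rho\le1$, define

$$\mathcal U(K)=\Sigma\big(\Pi K+(I-\Pi)KO\big)\Sigma^T,\qquad \mathcal A(K)=K-\rho\,\mathcal U(K)=\sum_{s=1}^3a_sKb_s . \tag{3.2}$$

Here $a_1=b_1=I$, and all $a_s,b_s$ have norm at most $1$. The map $\mathcal U$ is a Frobenius contraction with $\mathcal U^{6n}=0$. With $\bar E=\operatorname{diag}(E,0,\dots,0)$, the equation $\mathcal A(K)=\bar E$ has the solution
$$K_E=\operatorname{diag}(\rho^tE_t)_{0\le t<6n}.$$

**Theorem 3.5.** Let $\ell\ge1$. In each of the following cases there is an invertible three-term equation $\mathcal A(K)=\bar E$ of dimension at most $2^{C\ell}$, with solution $K^\star\neq0$, such that the stated bound holds for the output $F$ of every program of cost at most $\ell$.

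(i) Given $\kappa\ge2$, the map $\mathcal A^*\mathcal A$ has condition number at most $\kappa$, and
$$\|F-K^\star\|_F\ge c\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{C\ell}\|K^\star\|_F .$$

(ii) The map $\mathcal A$ has norm at most $2$, and $\|\mathcal A(F)-\bar E\|_F^2\ge c\|K^\star\|_F^2/\ell^2$.

*Proof.* Take $n=\lceil C\ell\rceil$. Let $\mathcal O$ multiply block row $t$ by $\rho^{-t}$ for $t\ge3n$, and by zero otherwise. Then $\mathcal O(K_E)=R_E$, and we may take $\Lambda=\rho^{-6n}$. Only the input $\bar E$ depends on $E$, and it changes by rank one between neighbors. For $\rho\ge1/6$, Theorem 3.4 gives a direct sum with
$$\|F-K^\star\|_F\ge c\rho^{6n}\sqrt{JN}\ge c\rho^{6n}\|K^\star\|_F .$$
The direct sum again has the form (3.2).

For (i), take $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The singular values of $\mathcal A$ lie in $[1-\rho,1+\rho]$, which gives the condition number. For (ii), take $\rho=1$ and use $\|\mathcal A^{-1}\|\le6n$. ∎

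Chebyshev iteration on the normal equations matches (i) up to the constants, and accelerated gradient descent matches (ii). Both use $O(1)$ arithmetic steps per iteration. For small $\varepsilon$, the dimension-free number of arithmetic steps needed for relative error $\varepsilon$ is thus $\Theta(\sqrt\kappa\log(1/\varepsilon))$.

## 4 Specializing to HPD intervals

### 4.1 Projection onto one interval

In (1.1) the Euclidean objective is perfectly conditioned, so the difficulty has to come from the boundary of the interval. The following theorem is our main result.

**Theorem 4.1.** For every $\ell\ge1$ there are real symmetric $L\prec U$ and $A$, of dimension $d\le2^{C\ell}$, with the following properties. Their spectra lie in $[\frac12,2]$, the condition number of $U-L$ is at most $C\ell^6$, and $\|A-L\|_F\le C\|U-L\|_F$. The output $F$ of every program of cost at most $\ell$ on $(L,U,A)$ satisfies
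$$\|F-X^\star\|_F\ \ge\ c\,\ell^{-5}\sqrt d\,\|U-L\|\ \ge\ c\,\ell^{-5}\|U-L\|_F ,$$
where $X^\star$ is either the Euclidean or the Riemannian projection of $A$ onto $[L,U]$.

For the proof, we first rewrite (3.2) as conditions on a block matrix. From now on $\rho=1$. Let $\mathcal S$ be $\{1,2,3\}$ or $\{0,1,2,3\}$. In the second case put $a_0=-(a_1+a_2+a_3)$ and $b_0=0$. Define the block rows
$$a=(a_s)_{s\in\mathcal S},\qquad b=(b_s^T)_{s\in\mathcal S},\qquad e=(I)_{s\in\mathcal S}.$$
Let $\Delta$ send a block column $(K_s)$ to $(K_s-K_1)_{s\ne1}$. The matrix $M_E=\operatorname{diag}(K_E,\dots,K_E)$ solves

$$M_{st}=0\ \ (s\ne t),\qquad \Delta Me^T=0,\qquad aMb^T=\bar E. \tag{4.1}$$

Approximate solutions of (4.1) correlate with $R_E$, even when the errors are controlled only in trace norm.

**Lemma 4.2.** For every $C_1$ there are $C_2\ge2$ and $\lambda,\mu\in(0,1)$ with the following property. Let $E\in\Omega_0$ and $\tau\ge C_2n$. Suppose a real $M$ satisfies each equation in (4.1) up to $C_1N/\tau$ in trace norm, and that $\hat K=\sum_tM_{1t}$ has $\|\hat K\|_F\le C_1\sqrt N$. Then
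$$\|\lambda\hat K-R_E\|_F\le(1-\mu)\|R_E\|_F .$$

*Proof.* Implied constants here depend only on $C_1$. The first two conditions give $\|M-\operatorname{diag}(\hat K,\dots,\hat K)\|_1=O(N/\tau)$. The third then gives $\|\mathcal A(\hat K)-\bar E\|_1=O(N/\tau)$.

Put $z_t=\min\{3n,6n-t\}$ and $Z=\operatorname{diag}(z_tE_t)$. Then $\|Z\|\le3n/2$. Since $g_t^*=g_t^{-1}$, we have $\mathcal A^*(Z)=\operatorname{diag}((z_t-z_{t+1})E_t)=R_E$. Also $\langle K_E,R_E\rangle=\|R_E\|_F^2$. Therefore
$$\langle\hat K,R_E\rangle-\|R_E\|_F^2=\langle\mathcal A(\hat K)-\bar E,Z\rangle=O(nN/\tau).$$

For $C_2$ large, this yields $\langle\hat K,R_E\rangle\ge\frac12\|R_E\|_F^2$. We also have $\|\hat K\|_F^2\le C_3\|R_E\|_F^2$ with $C_3=1+2C_1^2/c_0^2$. Taking $\lambda=1/(2C_3)$ gives $\|\lambda\hat K-R_E\|_F^2\le\big(1-\frac1{4C_3}\big)\|R_E\|_F^2$. ∎

*Proof (Theorem 4.1).* Take $n=\lceil C\ell\rceil$, $\mathcal S=\{0,1,2,3\}$ and $E\in\Omega_0$. Let $\tau\ge2$. The constants in Steps 1–3 do not depend on $\tau$.

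*Step 1: an auxiliary problem.* Consider symmetric matrices $0\preceq W\preceq I$ with $8\times8$ blocks of size $N$, indexed by $0,1,2,3,0',1',2',3'$. Give each index a weight $w_i$ and a type:

| index | $0$ | $1$ | $2$ | $3$ | $0'$ | $1'$ | $2'$ | $3'$ |
|---|---|---|---|---|---|---|---|---|
| weight | $\tau$ | $\tau^3$ | $\tau$ | $\tau^3$ | $\tau$ | $\tau^3$ | $\tau$ | $\tau^3$ |
| type | low | low | high | high | high | high | low | low |

Put $\pi_i=\operatorname{tr}W_{ii}$ for low $i$, and $\pi_i=\operatorname{tr}(I-W_{ii})$ for high $i$. For $i\ne j$,

$$\|W_{ij}\|_F^2\le\min\{\pi_i,\pi_j\},\qquad\text{and}\qquad \|W_{ij}\|_1\le\tfrac12(\pi_i+\pi_j)\ \text{ if the types agree}. \tag{4.2}$$

The first bound follows from $W^2\preceq W$ and $(I-W)^2\preceq I-W$. The second follows from the positivity of a $2\times2$ principal block submatrix of $W$ or of $I-W$.

Let $T=\operatorname{diag}(w_s^{1/2}I)_{s\in\mathcal S}$, and define
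$$\alpha=\begin{pmatrix}a\\ \tau^{-1}\Delta\\ \tau^{-2}I_{4N}\end{pmatrix},\qquad \beta=\begin{pmatrix}e\\ \tau^{-1}b\\ \tau^{-2}I_{4N}\end{pmatrix},\qquad \mathcal B=\alpha T\oplus\beta T .$$
Associate with $W$ the block matrix $M$ given by $M_{st}=\sqrt{w_sw_t}\,W_{st'}$. The upper right part of $\mathcal BW\mathcal B^T$ is

$$\alpha M\beta^T=\begin{pmatrix}aMe^T&\tau^{-1}aMb^T&\tau^{-2}aM\\ \tau^{-1}\Delta Me^T&\tau^{-2}\Delta Mb^T&\tau^{-3}\Delta M\\ \tau^{-2}Me^T&\tau^{-3}Mb^T&\tau^{-4}M\end{pmatrix}. \tag{4.3}$$

Let $\hat E$ have the same block shape, with $\tau^{-1}\bar E$ in position $(1,2)$ and zeros elsewhere. Let $W^0$ be block diagonal, with block $w_i^{-2}I$ for low $i$ and $(1-w_i^{-2})I$ for high $i$. We minimize
$$\Phi(W)=\big\|\mathcal B(W-W^0)\mathcal B^T-\operatorname{Sym}(\hat E)\big\|_F^2+\tau^{-4}\sum_iw_i^2\pi_i\qquad\text{over }0\preceq W\preceq I .$$

*Step 2: the minimizer nearly solves (4.1).* Form a trial point by adding to $W^0$ the blocks $W_{ss'}=K_E/w_s$ and their transposes. A singular value decomposition of $K_E$ splits this matrix into $2\times2$ matrices. Each has trace $1$ and determinant $w_s^{-2}(1-w_s^{-2}-\sigma^2)$, where $\sigma\le\frac12$ is a singular value of $K_E$. The determinant is nonnegative, so the trial point is feasible.

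At the trial point $M=M_E$, and $aM_Ee^T=(\sum_sa_s)K_E=0$. By (4.1), the matrix (4.3) differs from $\hat E$ only in blocks that carry a factor $\tau^{-2}$ or smaller. The penalty term equals $8N\tau^{-4}$. Hence
$$\min\Phi\le CN\tau^{-4}.$$

Now let $W$ be the minimizer. Reading off three blocks of (4.3) gives
$$\|aMb^T-\bar E\|_F+\|\Delta Me^T\|_F\le C\sqrt N/\tau,\qquad \|Me^T\|_F\le C\sqrt N .$$
The two residuals have rank at most $N$, so their trace norms are $O(N/\tau)$.

The penalty gives $\pi_i\le CN/w_i^2$. Let $s\ne t$.

- If $w_s\ne w_t$, the first bound in (4.2) gives $\|M_{st}\|_F^2\le CN/\tau^2$.
- If $w_s=w_t$, then $s$ and $t'$ have the same type, and the second bound gives $\|M_{st}\|_1\le CN/w_s$.

In both cases $\|M_{st}\|_1\le CN/\tau$. So $M$ satisfies the bounds required in Lemma 4.2 with an absolute constant $C_1$.

*Step 3: the auxiliary problem is a projection.* Put $D=\mathcal B^T\mathcal B$. The last block rows of $\alpha$ and $\beta$ give $D\succeq\tau^{-4}\operatorname{diag}(w_iI)$. Hence $\tau^{-3}I\preceq D\preceq C\tau^3I$. The row $e$ gives $\operatorname{tr}D\ge\tau^3N$, so $\|D\|_F\ge c\tau^3\sqrt N$.

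Write $\mathcal B=VD^{1/2}$ with $V^TV=I$. As $W$ ranges over $[0,I]$, the matrix $X=D^{1/2}WD^{1/2}$ ranges over $[0,D]$, and $\mathcal BW\mathcal B^T=VXV^T$. Let $\Theta=\tau^{-4}\operatorname{diag}(\pm w_i^2I)$, with the plus sign at low indices. Completing the square gives $\Phi(W)=\|X-Y\|_F^2+\text{const}$, where
$$Y=D^{1/2}W^0D^{1/2}+V^T\operatorname{Sym}(\hat E)V-\tfrac12D^{-1/2}\Theta D^{-1/2}.$$
Since $\pm\Theta\preceq\tau^3D$, we have $\|Y\|\le C\tau^3$. Only the middle term of $Y$ depends on $E$, and it changes by rank at most $2$ between neighbors.

*Step 4: the Euclidean projection.* Set $\tau=C_2n$. Let $\omega=C\tau^3$ bound both $\|D\|$ and $\|Y\|$. Let $\eta=c_1n^{-5}$, where the constant $c_1\le\frac12$ is fixed in Step 5. Define
$$L=I,\qquad U=I+\eta D/\omega,\qquad A=I+\eta Y/\omega .$$
The Euclidean projection is $X_E=I+\eta X/\omega$, where $X$ corresponds to the minimizer of $\Phi$.

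By (4.3), the matrix $\hat K$ of Lemma 4.2 is a fixed submatrix of $(\tau^2\omega/\eta)\,V(X_E-I)V^T$. So the hypotheses of Theorem 3.4 hold with $\mathcal O(X_E)=\lambda\hat K$ and $\Lambda=Cn^5/\eta$. We obtain a direct sum, of dimension $d=8JN$, on which every program of cost at most $\ell$ has error at least

$$c_2\,\eta\,n^{-5}\sqrt d . \tag{4.4}$$

Here $c_2$ does not depend on $c_1$. Since $\|U-L\|\le\eta$, this proves the Euclidean claim. The stated properties of the data follow from Step 3.

*Step 5: the Riemannian projection.* On this direct sum, let $X_R$ be the Riemannian projection of $A$, and let $\operatorname{Proj}$ denote the Euclidean projection onto $[L,U]$. The interval is convex, so first-order optimality gives $X_R=\operatorname{Proj}(X_R-\nabla\phi(X_R))$.

Both $X_R$ and $A$ are within $\eta$ of $I$ in operator norm. Expanding (2.1) in power series gives $\|X_R-\nabla\phi(X_R)-A\|\le C\eta^2$. Since $\operatorname{Proj}$ is nonexpansive in Frobenius norm,
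$$\|X_R-\operatorname{Proj}(A)\|_F\le C\eta^2\sqrt d .$$
For $c_1$ small enough, this is at most half of (4.4). ∎

### 4.2 The constrained geometric mean

**Corollary 4.3.** Consider minimizing $\sum_iw_i\delta_R^2(X,A_i)$ over $[L,U]$, where all data have spectra in $[\frac12,2]$. Suppose that, in every dimension, each instance has a program of length at most $k$ and range $\varepsilon^{-O(1)}$ whose Frobenius error is at most $\varepsilon\|U-L\|_F$. Then, as $\varepsilon\to0$,
$$k=\Omega\big(\varepsilon^{-1/5}/\log(1/\varepsilon)\big).$$
This remains true when $U-L$ is restricted to have condition number $O(\varepsilon^{-6/5})$.

*Proof.* Take every $A_i$ equal to the matrix $A$ of Theorem 4.1, with $\ell=c\varepsilon^{-1/5}$. The theorem forces $k\log_2(2kp)>\ell$. ∎

So the linear rate that [21] obtains for interior optima cannot be extended to all optima, uniformly over well-conditioned data, by any method in this model. The corollary concerns active constraints. It does not apply to the interval between the harmonic and arithmetic means, which contains the unconstrained geometric mean.

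### 4.3 Several bounds: a sharp rate

**Theorem 4.4.** Let $X^\star$ be the Euclidean projection of a Hermitian matrix $A$ onto $\{X: X\preceq U_i,\ 1\le i\le5\}$.

(i) For every instance and every $k\ge1$, a program of length $O(k)$ has error at most $5\|A-X^\star\|_F/k$. For data of bounded norm, its range is $O(k)$.

(ii) For every $\ell\ge1$ there is an instance of dimension at most $2^{C\ell}$, with $\|U_i\|\le1$, $\|A\|\le5$ and $A\ne X^\star$, on which every program of cost at most $\ell$ has error at least $c\|A-X^\star\|_F/\ell$.

*Proof.* (i) This is the fast dual gradient method [1]. The dual problem minimizes
$$h(Z)=\tfrac12\Big\|A-\sum_iZ_i\Big\|_F^2+\sum_i\langle Z_i,U_i\rangle\qquad\text{over }Z_i\succeq0 .$$
Slater's condition holds, so there is a minimizer $Z^\star$, and $X^\star=A-\sum_iZ_i^\star$. By positivity, $\sum_i\|Z_i^\star\|_F^2\le\|A-X^\star\|_F^2$.

The gradient of $h$ is $5$-Lipschitz. After $k$ accelerated projected gradient iterations from zero,
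$$\tfrac12\Big\|A-\sum_iZ_i-X^\star\Big\|_F^2\le h(Z)-h(Z^\star)\le10\|A-X^\star\|_F^2/k^2 .$$
Each iteration uses $O(1)$ absolute values and linear combinations with bounded coefficients, which gives the length and the range.

(ii) Take $n=\lceil C\ell\rceil$ and $\mathcal S=\{1,2,3\}$. Then (4.1) consists of five equations of the form $\alpha_iM\beta_i^T=G_i$. For $i\le3$, equation $i$ says that block row $i$ vanishes outside block column $i$. The fourth is $\Delta Me^T=0$, and the fifth is $aMb^T=\bar E$. All $\alpha_i,\beta_i$ have norm $O(1)$ and satisfy $\alpha_i\alpha_i^T\succeq I$ and $\beta_i\beta_i^T\succeq I$.

Let $P_i$ be the orthogonal projection onto the range of $\alpha_i^T\oplus\beta_i^T$. For $E\in\Omega_0$ and $\tau\ge2$, put
$$X^0=\tau^{-1}\operatorname{Sym}(M_E),\qquad U_i=P_iX^0P_i+I-P_i,\qquad A=\sum_iP_i .$$
In terms of pseudoinverses, $P_iX^0P_i=\tau^{-1}\operatorname{Sym}\big(\alpha_i^+G_i(\beta_i^+)^T\big)$. So only $U_5$ depends on $E$, and it changes by rank at most $2$ between neighbors. Moreover $\operatorname{tr}P_iU_i=0$. Hence $A$ is infeasible, and

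$$\|X-A\|_F^2-\|A\|_F^2=\|X\|_F^2+2\sum_i\operatorname{tr}P_i(U_i-X)P_i . \tag{4.5}$$

The point $X^0-\tau^{-2}I$ is feasible. To see this, split $U_i-X^0+\tau^{-2}I$ according to $P_i$. One diagonal block is $\tau^{-2}I$, the other is $\succeq\frac12I$, and the off-diagonal block has norm at most $1/(2\tau)$. At this point, (4.5) is $O(N/\tau^2)$.

At $X^\star$, each matrix $P_i(U_i-X^\star)P_i=P_i(X^0-X^\star)P_i$ is positive semidefinite. Therefore
$$\|X^\star\|_F\le C\sqrt N/\tau,\qquad \|P_i(X^0-X^\star)P_i\|_1\le CN/\tau^2 .$$

Let $M$ be $\tau$ times the upper right part of $X^\star$. It satisfies the bounds required in Lemma 4.2 with an absolute $C_1$. Take $\tau=C_2n$. Theorem 3.4 with $\Lambda=O(n)$ gives a direct sum on which the error is at least $c\sqrt{JN}/n$. On this direct sum, $\|A-X^\star\|_F\le C\sqrt{JN}$. ∎

### 4.4 Other matrix functions and factorizations

The projection bounds do not depend on our particular list of spectral functions. For $\nu\ge2$, call a map $\Psi$ of one or two matrices *$\nu$-stable* if it has the following two properties.

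- Whenever it is defined on block diagonal arguments, it is defined on their blocks and acts block by block.
- On its domain, it is $\nu$-Lipschitz for the norm $\|\cdot\|_{4/3}$, taking the maximum over its arguments.

If scalars, norms and norms of inverses are bounded by $b$, the arithmetic steps are $\operatorname{poly}(b)$-stable. So is $X\mapsto f(X)$ for every $b$-Lipschitz real function $f$. This is the theorem of Potapov and Sukochev [14] that $\|f(X)-f(X')\|_s\le C_s\operatorname{Lip}(f)\|X-X'\|_s$ for Hermitian $X,X'$ and $1<s<\infty$.

The Cholesky factorization $X=GG^*$ is also $\operatorname{poly}(b)$-stable on $[b^{-1}I,bI]$. Its derivative is $H\mapsto G\,\mathcal T(G^{-1}HG^{-*})$, where $\mathcal T$ keeps the strictly lower triangle and half the diagonal. The map $\mathcal T$ is bounded for $\|\cdot\|_{4/3}$ uniformly in the dimension [7].

**Theorem 4.5.** Theorems 4.1 and 4.4(ii) also hold for programs consisting of $k$ arbitrary $\nu$-stable steps, with cost $k\log_2\nu$, on instances of dimension at most $2^{2^{C\ell}}$.

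*Proof.* Use the same families, and take the direct sum over all of $\Omega_0$. The output is block diagonal, with blocks $F(E)$.

For neighbors, the inputs differ by $O(1)$ in $\|\cdot\|_{4/3}$. The values of $\mathcal O(F(E))$ therefore differ by $O(\Lambda\nu^k)$. In both families $\Lambda=n^{O(1)}$. So hypothesis (ii) of Lemma 3.3 holds when $k\log_2\nu\le n/8$ and $n$ is large.

Step 1 of the proof of Theorem 3.4 now shows that at least a fraction $\gamma/2$ of the blocks have error at least $\theta$. This gives the error bound of Theorem 3.4 with $J=|\Omega_0|$. The rest of both proofs is unchanged. ∎

## 5 Discussion

Among algorithms built from matrix operations, linear optimization over an HPD interval takes a fixed number of steps. Projection takes a number of steps polynomial in $1/\varepsilon$, if the guarantee is to hold in every dimension. Two questions remain open.

The first is the exponent for a single interval. For the Euclidean projection, accelerated projected gradient in the variable $W=D^{-1/2}(X-L)D^{-1/2}\in[0,I]$ has error $O(\sqrt d\,\|U-L\|/k)$. In this normalization, the optimal exponent lies between $1$ and $5$.

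The second is the dimension. Our bounds do not exclude programs of length polylogarithmic in both $d$ and $1/\varepsilon$. Nor do they apply to methods that work on individual entries, such as general interior-point solvers. Formula size cannot settle the first of these cases. The projection lies in the algebra generated by the data, so it is a combination of at most $d^2$ words of length at most $d^2$, and it always has a formula of size $O(d^4)$.
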